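\documentclass{IEEEtran}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\begin{document}
\title{End-to-End Identification of Independent Non-stationary Links with Decaying Memory and a Common Peak Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The service of a network path is the min-plus convolution of the service processes of its links. The convolution has no inverse and its result is super-additive, so that probing methods settle for bounds on the end-to-end service. This paper shows that, for random links, the convolution can be inverted in distribution. We consider a discrete-time tandem of mutually independent links that each serve between $0$ and $R$ packets per slot. The links are assumed to be regular: runs at the peak rate $R$ are possible from the first slot on, a dip by one packet within a run has odds bounded away from zero and infinity, and memory decays. Neither stationarity nor a Markov property is required. We prove that the end-to-end response probabilities determine the number of links, their order, and the complete law of the service process of every link, provided that no link after the first has independent slots with values in $\{R-1,R\}$. This exception cannot be removed. For $R\ge2$ and a fixed number of links with random sleep scheduling and otherwise independent, time-variant slots, we further show under uniform positivity conditions that $O(t^3\gamma^{-2}\ln t)$ probes of bounded size estimate the law of the network service process on $[0,t]$ within total variation distance $\gamma$.
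\end{abstract}

\section{Introduction}
\label{sec:introduction}
A short flow on a wireless path may end before the path reaches a steady state. Its packets find radios asleep, rates still ramping up, and channels in the middle of a fade. Predicting the performance of such a flow requires the statistics of the service as a function of time. Improving it also requires knowing which link causes which effect. An end system, however, sees only what it sends and what is delivered.

The network calculus~\cite{chang,leboudec} describes each link by a bivariate service process and the path by the min-plus convolution of these processes. Measurement then becomes an inversion problem. It has been studied for time-invariant systems in~\cite{liebeherr} and for stationary random systems in~\cite{luebben}. Becker and Fidler~\cite{becker} treat non-stationary, regenerative systems. They observe that the burst response identifies a single link but overestimates the service of a tandem, because convolution turns additive processes into super-additive ones. Their minimal probing method encloses a service curve between two estimates, whose distance is governed by the deviation of the service from additivity. The law of the network service process remains unknown, as do the laws of its factors.

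There are reasons to expect that the factors cannot be recovered. A sample path of the convolution reflects only the link that is the bottleneck at the moment. Further, exponential servers in series can be permuted without changing the output law for any input~\cite{weber}. If the links are non-stationary and correlated in time, each of them has a number of unknowns that grows exponentially with the horizon.

We prove that the factors can nevertheless be recovered. Th.~\ref{th:identification} applies to independent links with integer capacities and a common peak rate that satisfy a non-degeneracy condition and a mixing condition. It states that the end-to-end response determines the number of links and, in the correct order, the joint distribution of all capacities of each link. Bernoulli links, the discrete counterpart of exponential servers, are excluded after the first hop. The theorem covers the tandems with random sleep scheduling that are simulated in~\cite{becker}. It also covers channels driven by hidden Markov chains with positive, time-variant transition probabilities, even after an initial phase with arbitrary dependence.

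The proof makes use of super-additivity. With one packet of backlog, a tandem can sustain its peak rate through several capacity dips, as long as each dip occurs upstream of the previous one. The further downstream the packet waits, the more ways there are to do so. A long run of departures at the peak rate therefore shows that the packet was waiting at the last link. This isolates the last link, which can then be identified and removed.

Long runs are rare, and Th.~\ref{th:identification} by itself does not bound the measurement effort. We add two quantitative results for narrower classes. In compact families with polynomial parametrization, finitely many probe shapes suffice and the error decays polynomially. For a fixed number of sleeping links with a peak rate of at least two, independent slots after wake-up, and uniformly positive probabilities, we estimate the law of the network service process with a number of probes that is polynomial in the horizon. The resulting service curves incur no loss from the deviation from additivity.

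Sec.~\ref{sec:model} specifies the model and Sec.~\ref{sec:identification} proves the identification theorem. Sec.~\ref{sec:estimation} treats finite measurement campaigns, and Sec.~\ref{sec:conclusion} concludes. Earlier results are compared with ours where they become relevant.

\section{Service Models and Probe Responses}
\label{sec:model}
We first express the observable behavior of a tandem by a matrix (Sec.~\ref{sec:tandem}) and then state the conditions on its links (Sec.~\ref{sec:regular}).

\subsection{Regenerative Tandem Networks}
\label{sec:tandem}
Time is divided into slots $t=1,2,\dots$ and data are counted in packets. Fix an integer peak rate $R\ge1$. Link $i\in\{1,\dots,n\}$ has an unlimited buffer and can serve $Z^i(t)\in\{0,\dots,R\}$ packets in slot $t$. The processes $Z^1,\dots,Z^n$ are mutually independent and do not depend on the probe. Given cumulative arrivals $D^0=A$, the cumulative departures from link $i$ satisfy $D^i(0)=0$ and
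\begin{equation}
D^i(t)=\min\{D^{i-1}(t),\,D^i(t-1)+Z^i(t)\}.
\label{eq:recursion}
\end{equation}
Equivalently, with $S^i(\tau,t)=\sum_{\upsilon=\tau+1}^tZ^i(\upsilon)$,
\begin{equation*}
D^i(t)=\min_{\tau\in[0,t]}\{D^{i-1}(\tau)+S^i(\tau,t)\}=:D^{i-1}\otimes S^i(t),
\end{equation*}
so that $D^n=A\otimes S^{net}$ for $S^{net}=S^1\otimes\dots\otimes S^n$. As in~\cite{becker}, every probe starts at a regeneration point. The network is then empty, and different probes see independent replicas of the service.

We describe traffic in the first $s$ slots by its increments, i.e., by a word $a\in\mathbb{X}_s=\{0,\dots,R\}^s$. The sum of the entries is $|a|$, the unit vectors are $e_u$, and $r=(R,\dots,R)$. The relation $\ge$ is entrywise, whereas $d\preceq a$ means that no partial sum of $d$ exceeds the corresponding partial sum of $a$.

The \emph{response matrix} $K_s(a,d)$ is the probability that arrivals $a$ cause departures $d$. If $K^i_s$ is the response matrix of link $i$ alone, independence gives
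\begin{equation}
K_s=K^1_sK^2_s\cdots K^n_s .
\label{eq:product}
\end{equation}
By Eq.~\eqref{eq:recursion}, a single link maps $a$ to a word $d\preceq a$ if and only if
\begin{equation}
\begin{gathered}
Z\ge d,\text{ with equality in every slot}\\
\text{that ends with a positive backlog.}
\end{gathered}
\label{eq:rule}
\end{equation}
Here, $Z$ stands for $(Z(1),\dots,Z(s))$ and the backlogs are the partial sums of $a-d$. In particular, $K^i_s$ is triangular with respect to $\preceq$ and has diagonal entries $\mathsf{P}[Z^i\ge a]$.

\subsection{Regular Links}
\label{sec:regular}
For a given link, let $\mathcal{F}(s,L)$ be the event that $Z(t)=R$ for all $t\in(s,L]$. For $u\in(s,L]$, let $\mathcal{F}_u(s,L)$ be the event that $Z(u)=R-1$ and $Z(t)=R$ for all other $t\in(s,L]$. We call these a run and a run with a dip at $u$. The link is \emph{regular} if the following two conditions hold for every $s\ge0$.

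\emph{(R1) Non-degeneracy.} There is $\eta_s>0$ such that for all $s<u\le L$ the event $\mathcal{F}(s,L)$ has positive probability and
\begin{equation*}
\frac{\mathsf{P}[\mathcal{F}(0,L)]}{\mathsf{P}[\mathcal{F}(s,L)]}\ge\eta_s,\qquad
\eta_s\le\frac{\mathsf{P}[\mathcal{F}_u(s,L)]}{\mathsf{P}[\mathcal{F}(s,L)]}\le\frac1{\eta_s}.
\end{equation*}

\emph{(R2) Decaying memory.} For every event $\mathcal{C}$ that depends only on $Z(1),\dots,Z(s)$,
\begin{align}
\mathsf{P}[\mathcal{C}\mid\mathcal{F}_u(s,L)]-\mathsf{P}[\mathcal{C}\mid\mathcal{F}(s,L)]&\to0,\label{eq:forgetdip}\\
\mathsf{P}[\mathcal{C}\mid\mathcal{F}(u,L)]-\mathsf{P}[\mathcal{C}]&\to0\label{eq:forgetrun}
\end{align}
as $u\to\infty$, uniformly in $L\ge u$.

Thus, a remote dip or a remote run says little about the first slots. No rate of convergence is required. The following lemma, proven in the appendix, provides examples.

\begin{lem}[Regularity of Sleep Scheduling]
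\label{lem:regular}
Let $Z(t)=1_{t>T}Y(t)$, where the wake-up time $T$ is finite, is independent of $Y$, and has $\mathsf{P}[T=0]>0$. Assume that there are $s_0\ge0$, $\eta>0$, and a process $X(t)$, $t>s_0$, on a finite set with the following properties.
\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item For $t>s_0$, $Y(t)=f_t(X(t))$, where $f_t$ attains both $R-1$ and $R$.
\item For $t>s_0$, given the history of $X$ and $Y$ up to $t$, the state $X(t+1)$ has law $Q_t(X(t),\cdot)$, where all entries of $Q_t$ are at least $\eta$.
\item Every combination of $Y(1),\dots,Y(s_0)\in\{R-1,R\}$ and $X(s_0+1)$ has positive probability.
\end{enumerate}
Then the link is regular.
\end{lem}

We call a link \emph{Bernoulli} if its capacities are independent and take values in $\{R-1,R\}$. They need not be identically distributed. The random sleep scheduling model of~\cite{becker} has $R=1$, a geometric wake-up time, and independent transmissions that succeed with probability $q\in(0,1)$. It is regular by Lem.~\ref{lem:regular}. It is not Bernoulli, since $\mathsf{P}[Z(2)=1\mid Z(1)=1]=q$ exceeds $\mathsf{P}[Z(2)=1]=q\,\mathsf{P}[T\le1]$.

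\section{Measurement-based Identification of the Links}
\label{sec:identification}
Network tomography usually separates links by comparing paths that overlap in part, see, e.g.,~\cite{chen}. On a single path, the separation has to come from the queueing dynamics. Inversion formulas for the cross-traffic of one hop are derived in~\cite{machiraju}. For several hops,~\cite{baccelli} formulates inverse queueing problems and treats a product-form model in detail. The work~\cite{dey} fits the parameters of queues with independent and identically distributed cross-traffic to packet pair dispersions, using a recursion of the type of Eq.~\eqref{eq:product}. Recently, Glynn and Mandjes~\cite{glynn} gave conditions under which the rates and the routing of a Jackson network are identified from passive end-to-end records. In their two-node tandem, the rates are determined only as an unordered pair.

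These multi-hop queueing results concern finitely many parameters of a time-homogeneous model. The service curve methods~\cite{liebeherr,luebben,becker} need no such model, but do not separate the links. The following theorem recovers the entire law of each link without a parametric model and without time-homogeneity. In contrast to~\cite{glynn}, it uses active probes and is confined to tandems.

\begin{thm}[Identification]
\label{th:identification}
Consider two tandems of independent regular links with peak rate $R$, having $n$ and $\tilde n$ links and capacities $Z^i$ and $\tilde Z^i$, respectively. Assume that none of the links $2,\dots,n$ of the first tandem is Bernoulli. If the response matrices satisfy $K_L=\tilde K_L$ for all $L$, then $n=\tilde n$ and the processes $Z^i$ and $\tilde Z^i$ have the same law for every $i$.
\end{thm}

In particular, the response determines the joint law of all $S^{net}(\tau,t)$, and the same for every segment of the path. The proof isolates the last link up to a scalar (Sec.~\ref{sec:peak}), determines the scalar (Sec.~\ref{sec:last}), and removes the link (Sec.~\ref{sec:network}). The last step is analogous to layer peeling in inverse scattering~\cite{bruckstein}. Sec.~\ref{sec:limits} examines the assumptions.

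\subsection{Peak-rate Probing}
\label{sec:peak}
A law of $Z$ on $\mathbb{X}_s$ is called \emph{proper} if $r$ and all $r-e_u$ have positive probability. From the response matrix of a link with a proper law we form two matrices of the same size. The matrix $E$ keeps the entries with $|d|=|a|$, where the link ends empty. The matrix $H$ keeps the entries with $|d|=|a|-1$, where it holds back one packet. All other entries are set to zero. Since $E$ is triangular with positive diagonal, we can define
\begin{equation*}
G=E^{-1}H.
\end{equation*}

For a regular link $i$ and $L>s$, let $P^i_{s,L}$ be the law of the first $s$ capacities given $\mathcal{F}(s,L)$. By (R1), used for $s$ and for $0$,
\begin{equation}
P^i_{s,L}(r)\ge\eta_s,\qquad P^i_{s,L}(r-e_u)\ge\eta_0\eta_s .
\label{eq:proper}
\end{equation}
Hence, these laws and their limit points for $L\to\infty$ are proper. We denote their matrices by $E^i_{s,L}$, $H^i_{s,L}$, and $G^i_{s,L}$.

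For $a\in\mathbb{X}_s$, let $\bar a\in\mathbb{X}_L$ be $a$ followed by $L-s$ entries $R$. From the end-to-end quantities $K_L(\bar a,\bar d)/K_L(\bar0,\bar0)$ we form the matrices $E_{s,L}$ and $H_{s,L}$ in the same way, keeping the entries with $|d|=|a|$ and $|d|=|a|-1$, respectively.

\begin{lem}[Isolation of the Last Link]
\label{lem:isolation}
Given $n$ independent regular links, fix $s\ge1$. There are scalars $\Gamma_{s,L}=\Theta(L^{n-1})$ such that for $L\to\infty$
\begin{equation}
E_{s,L}^{-1}H_{s,L}=\Gamma_{s,L}\bigl(G^n_{s,L}+o(1)\bigr).
\label{eq:isolation}
\end{equation}
Further,
\begin{equation}
n=1+\lim_{L\to\infty}\frac{\ln H_{1,L}(R,R-1)}{\ln L}.
\label{eq:hops}
\end{equation}
\end{lem}
\begin{proof}
An empty network that receives $R$ packets per slot in $(s,L]$ delivers $R$ packets per slot if and only if every link has a run. Hence, $K_L(\bar0,\bar0)=\prod_i\mathsf{P}[\mathcal{F}^i(s,L)]$ and
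\begin{equation}
E_{s,L}=E^1_{s,L}\cdots E^n_{s,L}.
\label{eq:emptyproduct}
\end{equation}

Next, consider a slot that starts with a total backlog of one packet, located at link $j$, and has $R$ arrivals. By Eq.~\eqref{eq:recursion}, there are $R$ departures if and only if all links $i\ge j$ have capacity $R$ and all links $i<j$ have capacity at least $R-1$. In this case the backlog moves to the first link that has capacity $R-1$, and it stays at $j$ if there is none.

Consequently, starting from backlog position $j$ at time $s$, the peak rate is sustained in $(s,L]$ exactly in the following disjoint cases. There are a set $I\subseteq\{1,\dots,j-1\}$ and times $u_i\in(s,L]$, $i\in I$, that are non-increasing in $i$. Each link $i\in I$ has a run with a dip at $u_i$, and all other links have a run. Define $w_i(u)=\mathsf{P}[\mathcal{F}^i_u(s,L)]/\mathsf{P}[\mathcal{F}^i(s,L)]$. For $|d|=|a|-1$ it follows that
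\begin{equation}
H_{s,L}(a,d)=\sum_{j,I,(u_i)}\pi_j(I,(u_i))\prod_{i\in I}w_i(u_i).
\label{eq:expansion}
\end{equation}
Here, $\pi_j(I,(u_i))$ is the probability, conditional on the specified runs, that $a$ causes $d$ and leaves the backlog at link $j$. The links remain independent under this condition. Let
\begin{equation*}
\Gamma_{s,L}=\sum_{L\ge u_1\ge\dots\ge u_{n-1}>s}\ \prod_{i=1}^{n-1}w_i(u_i),
\end{equation*}
with $\Gamma_{s,L}=1$ for $n=1$. The sum has $\binom{L-s+n-2}{n-1}$ terms, so that $\Gamma_{s,L}=\Theta(L^{n-1})$ by (R1).

Fix $k>s$. In Eq.~\eqref{eq:expansion} there are $O(L^{n-2})$ terms for which $|I|<n-1$ or some $u_i\le k$. Each is bounded by (R1), so that their sum is $o(\Gamma_{s,L})$. All remaining terms have $j=n$. By Eq.~\eqref{eq:forgetdip}, the conditional law of the first $s$ capacities of link $i$ in such a term is within total variation distance $\delta_k$ of $P^i_{s,L}$, where $\delta_k$ does not depend on $L$ and $\delta_k\to0$. The backlog is at link $n$ exactly if all other links end empty. Letting first $L$ and then $k$ tend to infinity, we obtain
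\begin{equation}
H_{s,L}=\Gamma_{s,L}\bigl(E^1_{s,L}\cdots E^{n-1}_{s,L}H^n_{s,L}+o(1)\bigr).
\label{eq:holdproduct}
\end{equation}

The triangular matrices $E^i_{s,L}$ have fixed size, entries in $[0,1]$, and diagonal entries of at least $\eta_s$. Their inverses are therefore bounded in $L$, and Eq.~\eqref{eq:isolation} follows from Eqs.~\eqref{eq:emptyproduct} and~\eqref{eq:holdproduct}. For $s=1$, the entry $(R,R-1)$ of the product in Eq.~\eqref{eq:holdproduct} is bounded away from zero by Eq.~\eqref{eq:proper}, which gives Eq.~\eqref{eq:hops}.
\end{proof}

In a typical term of $\Gamma_{s,L}$, the network service in each of $n-1$ single slots falls short of $R$ by one packet, whereas the service in the whole interval $(s,L]$ falls short by only one packet in total. The growth in Eq.~\eqref{eq:hops} thus counts the ways in which dips can be combined super-additively.

\subsection{Recovery of the Last Link}
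\label{sec:last}
The factor $\Gamma_{s,L}$ depends on the unknown upstream links. We therefore have to recover a link from a multiple of its matrix $G$. Given a proper law on $\mathbb{X}_s$, let $\Phi(x)=\mathsf{P}[Z\ge x]>0$. For $x\ne r$, let $v(x)$ be the last slot in which $x$ is below $R$, and define the odds
\begin{equation}
\omega(x)=\frac{\Phi(x)}{\Phi(x+e_{v(x)})}-1 .
\label{eq:odds}
\end{equation}
Repeating the step $x\mapsto x+e_{v(x)}$ leads from any $x$ to $r$. Hence, the odds determine all ratios $\Phi(x)/\Phi(r)$. Since $\Phi(0)=1$, they determine $\Phi$ and thereby the law.

\begin{lem}[Backlogs of One and Two Packets]
\label{lem:entries}
For a proper law the following hold.
\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item $G(x+e_{v(x)},x)=\omega(x)$ for all $x\ne r$.
\item Let $u<s$ and $u\le v\le s$. Let $y\in\mathbb{X}_s$ have $y_t=R$ for all $t>u$, and assume $x=y-e_u-e_v\in\mathbb{X}_s$. Then, for $a=y-e_{u+1}$,
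\begin{equation}
(1+\omega(a))\,G(a,x)=\omega(x)-1_{v>u}\,\omega(y-e_v).
\label{eq:quadratic}
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
By triangularity, the entry $(a,x)$ of $EG=H$ reads
\begin{equation}
\sum_{c:\ x\preceq c\preceq a,\ |c|=|a|}E(a,c)\,G(c,x)=H(a,x)
\label{eq:row}
\end{equation}
for $|a|=|x|+1$. Let $b(t)$ denote the partial sums of $c-x$. They lie between zero and the partial sums of $a-x$. Also, $b(s)=1$, and $b$ cannot increase after slot $v(x)$, since $c_t\le R=x_t$ there. Hence, $b(t)\ge1$ for all $t\ge v(x)$.

i) For $v=v(x)$ and $a=x+e_v$, these constraints force $c=a$. By Eq.~\eqref{eq:rule}, $E(a,a)=\Phi(a)$ and $H(a,x)=\mathsf{P}[Z\ge x,Z(v)=x_v]=\Phi(x)-\Phi(a)$. This proves i).

ii) We have $v(x)=v$ and $a-x=e_u+e_v-e_{u+1}$. The constraints fix $b(t)$ for all $t\ne u$ and leave two values for $b(u)$. Hence, $c$ is either $a$ or $a^*=y-e_u=x+e_v$. By i), $G(a^*,x)=\omega(x)$, and by Eq.~\eqref{eq:rule}, $E(a,a^*)=\Phi(a^*)-\Phi(y)$. Eq.~\eqref{eq:row} for $a$ and for $a^*$ becomes
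\begin{align*}
\Phi(a)G(a,x)+(\Phi(a^*)-\Phi(y))\,\omega(x)&=H(a,x),\\
\Phi(a^*)\,\omega(x)&=H(a^*,x),
\end{align*}
where, again by Eq.~\eqref{eq:rule},
\begin{align*}
H(a,x)&=\mathsf{P}[Z\ge x,\ Z(u)=x_u,\ Z(v)=x_v],\\
H(a^*,x)&=\mathsf{P}[Z\ge x,\ Z(v)=x_v].
\end{align*}
The difference $H(a^*,x)-H(a,x)$ is zero if $v=u$ and $\Phi(y-e_v)-\Phi(y)$ if $v>u$. Subtracting the two equations and dividing by $\Phi(y)$ gives Eq.~\eqref{eq:quadratic}.
\end{proof}

All quantities in Eq.~\eqref{eq:quadratic} are entries of $G$, and one term is quadratic while the others are linear. This fixes the scale of $G$ unless the quadratic term always vanishes.

\begin{lem}[Scale]
\label{lem:scale}
Let $s\ge2$ and let two proper laws $P$ and $\tilde P$ on $\mathbb{X}_s$ satisfy $\tilde G=\theta G$ for some $\theta>0$. If $\theta=1$, then $P=\tilde P$. If $\theta\ne1$, then under $P$, conditional on $Z(s)=R$, the capacities $Z(1),\dots,Z(s-1)$ are independent and take values in $\{R-1,R\}$.
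\end{lem}
\begin{proof}
By Lem.~\ref{lem:entries} i), $\tilde\omega=\theta\omega$. This settles the case $\theta=1$. Otherwise, we write Eq.~\eqref{eq:quadratic} for $\tilde P$, divide by $\theta$, and subtract Eq.~\eqref{eq:quadratic} for $P$ to obtain
\begin{equation*}
(\theta-1)\,\omega(a)\,G(a,x)=0 .
\end{equation*}
We have $\omega(a)>0$, because $\Phi(a)-\Phi(y)\ge P(r-e_{u+1})>0$. Hence, $G(a,x)=0$, and the right-hand side of Eq.~\eqref{eq:quadratic} vanishes for all admissible $u,v,y$.

Take any $x\ne r$ with $x_s=R$ and let $v=v(x)<s$. If $x_v\le R-2$, the choice $u=v$ gives $\omega(x)=0$. If $x_v=R-1$ and $x\ne r-e_v$, we choose $u$ as the last slot before $v$ in which $x$ is below $R$ and obtain $\omega(x)=\omega(x+e_u)$. By repetition, $\omega(x)=\omega(r-e_v)$. Iterating Eq.~\eqref{eq:odds} now yields
\begin{equation*}
\Phi(x)=\Phi(r)\prod_{v:\,x_v<R}\bigl(1+\omega(r-e_v)\bigr)
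\end{equation*}
for all $x$ with $x_s=R$. Up to normalization, this is the survival function of a product law on $\{R-1,R\}^{s-1}$.
\end{proof}

\subsection{Recovery of the Network}
\label{sec:network}
\begin{proof}[Proof of Th.~\ref{th:identification}]
Eq.~\eqref{eq:hops} gives $n=\tilde n$. We use induction on $n$. For $n=1$, the diagonal of $K_L$ is the survival function of $Z^1$, which proves the claim.

Let $n\ge2$ and fix $s\ge2$. Choose a sequence $L\to\infty$ along which $P^n_{s,L}$ and $\tilde P^n_{s,L}$ converge to laws $P_s$ and $\tilde P_s$, and $\Gamma_{s,L}/\tilde\Gamma_{s,L}$ converges to some $\theta_s\in(0,\infty)$. The limit laws are proper, and $G$ is continuous on the set of proper laws. The left-hand side of Eq.~\eqref{eq:isolation} is the same for both tandems. Hence, the matrices of the limit laws satisfy $\tilde G=\theta_sG$.

Suppose that $\theta_s\ne1$ for infinitely many $s$. For each of these, Lem.~\ref{lem:scale} shows that $P_s$, conditional on $Z^n(s)=R$, is a product law on $\{R-1,R\}^{s-1}$. This conditional law is a limit of the laws of $Z^n$ given $\mathcal{F}(s-1,L)$. By Eq.~\eqref{eq:forgetrun}, its marginal on the first $t$ slots converges to the unconditional law of $Z^n(1),\dots,Z^n(t)$ as $s\to\infty$. A limit of product laws is a product law. Since $t$ is arbitrary, link $n$ is Bernoulli, contrary to the assumption.

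Thus, $\theta_s=1$ and $P_s=\tilde P_s$ for all large $s$. By Eq.~\eqref{eq:forgetrun}, $Z^n$ and $\tilde Z^n$ have the same law, so that $K^n_L=\tilde K^n_L$ for all $L$. These matrices are invertible, because their diagonal entries are at least $\mathsf{P}[\mathcal{F}^n(0,L)]>0$. Cancelling them in Eq.~\eqref{eq:product} shows that the tandems of the first $n-1$ links have equal response matrices, and the induction hypothesis applies.
\end{proof}

\subsection{Limits of Identification}
\label{sec:limits}
The following examples with two links show what can happen without the assumptions of Th.~\ref{th:identification}.
\begin{itemize}
\item {\bf Bernoulli links:} Let $R=1$ and let the links have independent slots with constant success probabilities $q_1\ne q_2$ in $(0,1)$. Both links are regular. Exchanging them leaves the law of the departures unchanged for all arrivals. This is the discrete-time form of Weber's theorem~\cite{weber}, see~\cite[Th.~6.1]{martin}.
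\item {\bf Persistent memory:} Draw $q_1$ and $q_2$ independently at each regeneration point from two different non-degenerate laws on $[1/3,2/3]$. The links satisfy (R1) and are not Bernoulli. Conditioning on $q_1,q_2$ shows that they can still be exchanged.
\item {\bf No recurring dips:} If both links have capacity $R$ from slot two on, the response depends only on the law of $\min\{Z^1(1),Z^2(1)\}$.
\item {\bf Dependent links:} Replacing $Z^2(1)$ by $\min\{Z^1(1),Z^2(1)\}$ changes the law of the second link, but no departure.
\end{itemize}
The common peak rate is a restriction of our method. A faster link can move the backlog downstream during a run, so that the counting in Lem.~\ref{lem:isolation} no longer applies.

\section{Estimation from a Finite Number of Probes}
\label{sec:estimation}
Th.~\ref{th:identification} concerns exact probabilities, and its proof uses events that typically are exponentially rare in $L$. We now show that long runs can be avoided for parametric models (Sec.~\ref{sec:parametric}) and for a nonparametric class of links with sleep scheduling (Sec.~\ref{sec:sleep}). Both proofs are in the appendix.

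\subsection{Parametric Models}
\label{sec:parametric}
The passage from identifiability to a polynomial rate follows an idea of Belkin and Sinha~\cite{belkin}.

\begin{cor}[Finitely Many Probe Shapes]
\label{cor:finite}
Consider a family of tandems of $n$ independent regular links with peak rate $R$ and no Bernoulli link after the first. Assume that its parameter $\vartheta$ ranges over a compact semialgebraic set and that all finite-dimensional probabilities of the links are polynomials in $\vartheta$. Then there are $L_0$, $\alpha>0$, and constants $C_t$ such that, for all $\vartheta,\tilde\vartheta$ and $t$, the laws of $(Z^1,\dots,Z^n)$ on the first $t$ slots have total variation distance at most
\begin{equation*}
C_t\,\|K_{L_0}(\vartheta)-K_{L_0}(\tilde\vartheta)\|^{\alpha},
\end{equation*}
where $\|\cdot\|$ is the largest absolute entry.
\end{cor}

If every probe in $\mathbb{X}_{L_0}$ is sent $N$ times, a parameter that minimizes the distance to the empirical response matrix therefore recovers all links with error $O(N^{-\alpha/2})$ in probability. The model of~\cite{becker} is an example, with separate wake-up and success probabilities for each link taken from a closed subinterval of $(0,1)$. The argument does not provide explicit values of $L_0$ and $\alpha$.

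\subsection{Time-variant Channels with Sleep Scheduling}
\label{sec:sleep}
Next, we let the wake-up distributions be unknown functions and let every link have a different unknown capacity distribution in every slot. For this class we obtain an explicit rate.

\begin{thm}[Estimation]
\label{th:estimation}
Let $n$, $R\ge2$, and $\eta>0$ be given. Let $Z^i(t)=1_{t>T^i}Y^i(t)$, where all $T^i$ and $Y^i(t)$ are independent, $\mathsf{P}[T^i=0]\ge\eta$, and $\mathsf{P}[Y^i(t)=x]\ge\eta$ for $x=0,\dots,R$. There is $C=C(n,R,\eta)$ such that for all $t\ge1$ and $\gamma,\xi\in(0,1/2)$ the following holds. A fixed list of at most
\begin{equation*}
C\,t^3\gamma^{-2}\ln(t/\xi)
\end{equation*}
probes, each with at most $C$ packets and observed for at most $t+C$ slots, yields an estimate $\widehat{\mathsf{P}}$ of the joint law of $(S^{net}(\tau,\upsilon))_{0\le\tau\le\upsilon\le t}$ that has total variation error at most $\gamma$ with probability at least $1-\xi$.
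\end{thm}

By~\cite{becker}, a function $\mathcal{S}$ is a non-stationary service curve with violation probability $\varepsilon$ at time $t$ if it satisfies the envelope condition
\begin{equation}
\mathsf{P}[S^{net}(\tau,t)\ge\mathcal{S}(\tau,t),\ \forall\tau\in[0,t]]\ge1-\varepsilon .
\label{eq:envelope}
\end{equation}
Let $\gamma<\varepsilon/2$ and accept every $\mathcal{S}$ for which this event has $\widehat{\mathsf{P}}$-probability at least $1-\varepsilon+\gamma$. With probability at least $1-\xi$, every accepted function satisfies Eq.~\eqref{eq:envelope}, and every function that satisfies Eq.~\eqref{eq:envelope} for $\varepsilon-2\gamma$ is accepted. A single campaign thus decides on all of the exponentially many candidate curves. The only inaccuracy is $2\gamma$ in the violation probability, however large the deviation from additivity is.

\section{Conclusions}
\label{sec:conclusion}
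We showed that the min-plus convolution of independent regular links with a common peak rate can be inverted in distribution from end-to-end probes, provided that no link after the first is Bernoulli. The response determines how many links there are and how each of them behaves over time, including its sleep phase and its correlations. Super-additivity, which biases the burst response, supplies the information that separates the links. For two narrower classes we also bounded the measurement effort. Links with different peak rates and sample bounds for general regular links are not covered and remain open.

\section*{Appendix}
\subsubsection{Proof of Lem.~\ref{lem:regular}}
We use the standard forgetting argument for hidden Markov chains, see, e.g.,~\cite{cappe}. First let $T=0$. Fix $s$ and let $m=\max\{s,s_0\}+1$. A \emph{constraint} is an event $\mathcal{G}=\{X(t)\in\mathcal{G}_t,\ \forall t\in(m,L]\}$ with non-empty sets $\mathcal{G}_t$. For $t\ge m$, let $h_t(x)$ be the probability that its conditions after slot $t$ hold, given $X(t)=x$. Since $\eta\le Q_t\le1$,
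\begin{equation}
\eta\le h_t(x)/h_t(x')\le1/\eta
\label{eq:harnack}
\end{equation}
for all states $x,x'$.

Each event in (R1) is the intersection of a constraint and an event on the first $m$ slots. The latter belongs to a finite list of events, all of positive probability by i)--iii). By Eq.~\eqref{eq:harnack}, the probability of the intersection is within a factor $1/\eta$ of the product of the two probabilities. Moreover, for $u>m$ each value of $X(u)$ has probability at least $\eta^2$ given all other states. Changing a single set $\mathcal{G}_u$ therefore changes $\mathsf{P}[\mathcal{G}]$ by at most a factor $\eta^{-2}$. This proves (R1).

For (R2), let $\mathcal{G}$ and $\mathcal{G}'$ be constraints that agree before slot $u$, and let $\rho_t=h'_t/h_t$. For $m\le t<u-1$ we have $\rho_t=\bar Q_t\rho_{t+1}$ with the stochastic matrix
\begin{equation*}
\bar Q_t(x,x')=Q_t(x,x')\,1_{x'\in\mathcal{G}_{t+1}}\,h_{t+1}(x')/h_t(x).
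\end{equation*}
Every row dominates $\eta$ times the probability vector that is proportional to $1_{\mathcal{G}_{t+1}}h_{t+1}$. Each step from $t+1$ to $t$ thus multiplies $\max\rho-\min\rho$ by at most $1-\eta$ and does not decrease $\min\rho$. With Eq.~\eqref{eq:harnack} at $t=u-1$,
\begin{equation*}
\max\rho_m/\min\rho_m\le1+\eta^{-2}(1-\eta)^{u-1-m}.
\end{equation*}
Hence, conditioning on $\mathcal{G}'$ instead of $\mathcal{G}$ changes the probability of each history up to $m$ by a factor that tends to one, uniformly in $L$. The choice $\mathcal{G}=\mathcal{F}(m,L)$, $\mathcal{G}'=\mathcal{F}_u(m,L)$ gives Eq.~\eqref{eq:forgetdip}. The sure event and $\mathcal{G}'=\mathcal{F}(u,L)$ give Eq.~\eqref{eq:forgetrun}.

For general $T$, we mark events of the process $Y$ by a superscript. For $L>s$ we have $\mathcal{F}(s,L)=\{T\le s\}\cap\mathcal{F}^Y(s,L)$, and likewise for $\mathcal{F}_u(s,L)$ if $u>s+1$. For $u=s+1$,
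\begin{equation*}
\{T=0\}\cap\mathcal{F}^Y_u(s,L)\subseteq\mathcal{F}_u(s,L)\subseteq\mathcal{F}^Y(s+1,L).
\end{equation*}
Since $T$ is independent of $Y$ and $\mathsf{P}[T=0]>0$, (R1) carries over from $Y$. Conditioning on $T$ and using $\mathsf{P}[T\le u]\to1$ gives (R2).\qed

\subsubsection{Proof of Cor.~\ref{cor:finite}}
The entries of $K_L(\vartheta)-K_L(\tilde\vartheta)$ for $L\ge1$ generate an ideal of polynomials in $(\vartheta,\tilde\vartheta)$. Response matrices for shorter horizons are marginals of those for longer ones. By Hilbert's basis theorem, the entries for a single horizon $L_0$ therefore generate the ideal. In the same way, the differences of the finite-dimensional probabilities of $(Z^1,\dots,Z^n)$ lie in the ideal generated by those for a single horizon $t_0$. Let $g$ be the largest absolute difference for horizon $t_0$ and let $f=\|K_{L_0}(\vartheta)-K_{L_0}(\tilde\vartheta)\|$. By Th.~\ref{th:identification}, $f=0$ implies $g=0$.

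The {\L}ojasiewicz inequality~\cite[Cor.~2.6.7]{bochnak} states that continuous semialgebraic functions $f,g$ on a compact semialgebraic set with $f^{-1}(0)\subseteq g^{-1}(0)$ satisfy $|g|^k\le c|f|$ for some integer $k\ge1$ and constant $c$. For any horizon $t$, each difference of probabilities is a combination of the generators with polynomial, hence bounded, coefficients. The claim follows with $\alpha=1/k$.\qed

\subsubsection{Proof of Th.~\ref{th:estimation}}
We say that a quantity is \emph{computed} if it is a rational function of a bounded number of response probabilities whose denominators do not vanish in the model. All constants depend only on $n,R,\eta$.

\emph{Step 1: Locating a packet.} Assume for now that all links are awake. We replace the long run of Lem.~\ref{lem:isolation} by a linear system of the kind used in realization theory~\cite{ho}. Isolated packets and rank conditions are also used in~\cite{glynn}.

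Let $N_\upsilon(j,k)$ be the probability that a lone packet at link $j$ is at link $k$ after slot $\upsilon$. With $p_j=\mathsf{P}[Y^j(\upsilon)\ge1]$, it equals $p_j\cdots p_{k-1}(1-p_k)$ for $j\le k\le n$ and zero for $k<j$. Row $j$ of $N_\upsilon^{-1}$ is $(e_j-p_je_{j+1})^\top/(1-p_j)$, where $e_{n+1}=0$. Hence, $N_\upsilon^{-1}$ is upper bidiagonal with non-zero superdiagonal, and
\begin{equation}
N_\upsilon^{-1}\mathbf{1}=\mathbf{1}+\frac{p_n}{1-p_n}\,e_n .
\label{eq:detector}
\end{equation}
Define two $n\times n$ matrices. The matrix $V_s$ has columns $N_{s+1}\cdots N_\upsilon\mathbf{1}$ for $\upsilon=s,\dots,s+n-1$. For $s\ge n$, the matrix $U_s$ has rows $e_1^\top N_\tau\cdots N_{s-1}$ for $\tau=s-n+1,\dots,s$. Empty products are the identity.

Both matrices are invertible. After multiplication of $U_s$ from the right by $(N_{s-n+1}\cdots N_{s-1})^{-1}$, its rows are $e_1^\top$ times $0,1,\dots,n-1$ bidiagonal factors. Their last non-zero entries are in positions $1,\dots,n$. After multiplication of $V_s$ from the left by $(N_{s+1}\cdots N_{s+n-1})^{-1}$, its last column is $\mathbf{1}$. By Eq.~\eqref{eq:detector}, the differences of adjacent columns are non-zero multiples of $0,1,\dots,n-2$ bidiagonal factors applied to $e_n$. Their first non-zero entries are in positions $n,\dots,2$.

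The entries of $U_sN_sV_s$ and $U_s\mathbf{1}$ are probabilities that a single packet has not been delivered by a given slot. We compute $\lambda=(U_sN_sV_s)^{-1}U_s\mathbf{1}$. By Eq.~\eqref{eq:detector}, $V_s\lambda=\mathbf{1}+\theta e_n$ for an unknown $\theta>0$. For $a,d\in\mathbb{X}_s$ with $|d|=|a|-1$, let $\pi_j$ be the probability that $a$ causes $d$ and leaves the backlog at link $j$. The probe $a$, followed by $n-1$ slots without arrivals, measures the row vector $\pi V_s$. Hence, we compute $\theta\pi_n=\pi V_s\lambda-\pi\mathbf{1}$.

\emph{Step 2: Local inversion.} Let $s\ge\max\{n,2\}$, and let $E^i,H^i,G^i$ refer to the unconditional laws of the first $s$ slots. We have $\pi_n=(E^1\cdots E^{n-1}H^n)(a,d)$, and $E^1\cdots E^n$ is part of $K_s$. Step 1 therefore computes $\hat G=\theta G^n$. Lem.~\ref{lem:entries} with $y=r$, $u=v=s-1$, and $x=r-2e_{s-1}$ gives
\begin{equation*}
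1+\omega(r-e_s)=\frac{\hat G(r-e_{s-1},x)}{\hat G(r-e_s,x)},\qquad
\theta=\frac{\hat G(r,r-e_s)}{\omega(r-e_s)} .
\end{equation*}
The denominators are positive, because all odds are positive. We thus compute the odds and the law of link $n$ on the first $s$ slots, and by Eq.~\eqref{eq:product} the response matrix of links $1,\dots,n-1$ for horizon $s$.

Removing the last of $k$ links in this way shortens the horizon by $k-1$ slots. A horizon of $k^2+1$ allows $s=k^2-k+2$, which is at least $\max\{k,2\}$ and at least $(k-1)^2+1$. By induction, the response matrix for $\ell=n^2+1$ slots computes the law of every link in the first of these slots.

\emph{Step 3: Channel laws.} We return to links that sleep and send a trigger packet in slot one, as in~\cite{becker}. It is delivered in the same slot with probability at least $\eta^{2n}$. Given this event, the network is empty, all links are awake, and the later $Y^i(\upsilon)$ keep their laws. Applying Step 2 to the $\ell$ slots that start with slot $\upsilon$ computes the laws of all $Y^i(\upsilon)$ for $2\le\upsilon\le t+n$.

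\emph{Step 4: Wake-up laws.} Fix $\upsilon\in[1,t]$ and define
\begin{align*}
W(\upsilon)&=\mathsf{P}[T^i\le\upsilon,\ \forall i],\\
\phi_i(x)&=\mathsf{P}[Z^i(\upsilon)\ge x\mid T^i\le\upsilon].
\end{align*}
For $0\le x<R$, send $x+1$ packets in slot $\upsilon$ and $R$ packets in slot $\upsilon+1$, without a trigger. For $j\le n$, let $\sigma_j$ be the probability that all $T^i\le\upsilon$, that $x$ packets depart in slot $\upsilon$, and that the remaining packet is then at link $j$. Let $\sigma_{n+1}$ be the probability that all $T^i\le\upsilon$ and all $x+1$ packets depart in slot $\upsilon$. For $k=0,\dots,n$,
\begin{equation}
\sum_{j=k+1}^{n+1}\sigma_j=W(\upsilon)\prod_{i\le k}\phi_i(x+1)\prod_{i>k}\phi_i(x).
\label{eq:wakeup}
\end{equation}

A departure in slot $\upsilon+1$ implies that all $T^i\le\upsilon$. The departures $(x+1,R)$ hence have probability $\sigma_{n+1}\mu$, where $\mu=\prod_i\mathsf{P}[Y^i(\upsilon+1)=R]$. The departures $(x,R)$, jointly with the time the last packet remains in the network, measure the vector $(\sigma_1,\dots,\sigma_n)MV_{\upsilon+1}$. Here, $M(j,k)$ is the probability that the awake network, with $R$ arrivals in slot $\upsilon+1$, has $R$ departures and moves the backlog from link $j$ to link $k$. As in the proof of Lem.~\ref{lem:isolation}, $M$ is lower triangular with diagonal entries $\mu$. Both $M$ and $V_{\upsilon+1}$ are invertible and are known from Step 3. We thus compute all $\sigma_j$.

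Ratios of Eq.~\eqref{eq:wakeup} for consecutive $k$ give $\phi_i(x+1)/\phi_i(x)$ and hence $\phi_i$. The case $k=x=0$ gives $W(\upsilon)$. For $\upsilon\ge2$ we also obtain
\begin{equation*}
\kappa_i(\upsilon):=\mathsf{P}[T^i<\upsilon\mid T^i\le\upsilon]=\frac{\phi_i(1)}{\mathsf{P}[Y^i(\upsilon)\ge1]} .
\end{equation*}

\emph{Step 5: Sampling error.} The process $S^{net}$ on $[0,t]$ can be generated as follows. With probability $1-W(t)$, some link sleeps throughout and $S^{net}=0$. Otherwise, each link is generated independently and backwards in time. For $\upsilon=t,\dots,2$, a trial with success probability $\kappa_i(\upsilon)$ decides whether the link is awake and has capacity $Y^i(\upsilon)$. At the first failure, this slot and all earlier ones get capacity zero. If no trial fails, slot one is drawn from the law of $Z^i(1)$ given $T^i\le1$. Hence, $S^{net}$ is a fixed function of $O(t)$ independent variables with at most $R+1$ values each, whose laws have all been computed.

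The rational functions used belong to a finite list that does not depend on $\upsilon$ or $t$. Their arguments depend continuously on a bounded number of slot probabilities and values $\mathsf{P}[T^i\le\upsilon]$, which lie in $[\eta,1]$ and range over a compact set. No denominator vanishes on this set. The functions are therefore uniformly Lipschitz in a fixed neighborhood of the possible arguments.

We insert empirical frequencies and project each resulting law onto the probability simplex. If all frequencies have error at most $c\gamma/t$ for a sufficiently small constant $c$, the total variation errors of the $O(t)$ independent variables sum to at most $\gamma$. There are $O(t)$ probe shapes and $O(t)$ frequencies. By Hoeffding's inequality and the union bound, $O(t^2\gamma^{-2}\ln(t/\xi))$ repetitions of each shape suffice.\qed

\end{document}
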